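\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}[1]{\mathbf{P}\{#1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SVP}{\mathrm{GapSVP}}

\title{Estimating the Security of Linear TRNG Correctors:\\ Lattice Hardness at a Fixed, Large Input Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear corrector maps $n$ independent bits $X$ of bias $\delta$ to $Y=GX$. We prove that, for every fixed rational $\delta<1$ above an absolute constant $\delta_0<1$, telling secure correctors from broken ones is at least as hard as a worst-case lattice problem. Approximating the length of a shortest lattice vector within a fixed polynomial factor reduces, in randomized polynomial time, to deciding whether the total variation distance of $Y$ from uniform is at most $2^{-n^{0.99}}$ or at least $1-2^{-n^{0.99}}$. This decision problem is not NP-hard unless the polynomial hierarchy collapses.

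For the same biases, we obtain the same hardness for estimating the output entropy, and for deciding whether a given linear code is reliable on the binary symmetric channel with crossover probability $(1-\delta)/2$. The proof shows that XOR gates acting on coins of constant bias can simulate integer linear equations fault-tolerantly. Our $\delta_0$ is extremely close to $1$, and small biases remain open.
\end{abstract}

\section{Introduction}

The raw bits of a True Random Number Generator (TRNG) are biased and must be post-processed before cryptographic use. A cheap and common choice is a linear corrector~\cite{dichtl,lacharme,grujic}, which outputs $Y=GX$ for a fixed matrix $G\in\F_2^{k\times n}$. When the input bits are independent and equal to $1$ with probability $p=(1-\delta)/2$, its security is measured by
\begin{equation}
\Delta(G)=\|\mathbf{P}_{GX}-\mathbf{P}_{U_k}\|_{TV}.
\end{equation}
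Sk\'orski, Soto and G\"unl\"u~\cite{ssg} expressed the $\ell_2$ and $\ell_\infty$ distances exactly through the weight enumerator $W_G$ of the row space of $G$. For total variation they obtained bounds, notably $2\Delta(G)\le\sqrt{W_G(\delta^2)-1}$ for full-rank $G$.

What a designer or evaluator wants is a procedure that takes $G$ and returns its true security level. We show that, unless lattice problems are easy, no efficient procedure does this at all biases, even if it only has to tell a nearly perfect corrector from a completely broken one.

The idea is that XOR gates can count. If a few balls fall into many bins, the number of odd bins usually equals the number of balls, and the bins do not reveal who threw them. A binary matrix can therefore disclose \emph{integer} sums of hidden counts while hiding the summands. At a fixed bias, however, a constant fraction of these sums comes out wrong, and each count has only constant variance. A lattice problem needs exact equations and polynomially large variance. Our main technical step removes both obstacles together.

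\subsection{Main Contributions}

There are absolute constants $p_0>0$ and $C$ such that, for every fixed rational $p\in(0,p_0]$, each problem below is at least as hard as approximating the length of a shortest vector in a worst-case lattice of rank $r$ within a factor $r^C$. The reductions run in randomized polynomial time and make several queries. Here $\eta\in(0,1)$ is any constant.

\begin{itemize}
\item \textit{Security in total variation.} Deciding whether $\Delta(G)\le 2^{-n^{1-\eta}}$ or $\Delta(G)\ge 1-2^{-n^{1-\eta}}$ (Theorem~\ref{thm:tv}).
\item \textit{Output entropy.} Estimating $H(GX)$ within $n^{1-\eta}$ bits, even when $G$ has bounded row and column weights (Corollary~\ref{cor:entropy}).
\item \textit{Reliability of a code.} Deciding whether the maximum-likelihood block error probability of a given linear code on the binary symmetric channel $\mathrm{BSC}(p)$ is at most $2^{-n^{1-\eta}}$ or at least $1-2^{-n^{1-\eta}}$ (Theorem~\ref{thm:bsc}).
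\end{itemize}

Under the Learning With Errors (LWE) assumption, secure and broken correctors can moreover be sampled so that they are computationally indistinguishable (Corollary~\ref{cor:lwe}). The proof gives $p_0=2^{-4326}$, so it does not cover biases such as $\delta=0.1$.

\section{Related Work}

The minimum distance of a linear code is hard to approximate~\cite{dms}. This makes it hard to compare two exponentially small values of $\Delta(G)$, but it does not separate secure correctors from insecure ones. Goldberg and Jerrum~\cite{gj} showed that approximating $W_G$ is at least as hard as approximately counting independent sets in bipartite graphs. Liu and Yin~\cite{ly} recently gave a subexponential algorithm for log-supermodular sums of this kind. These results concern the $\ell_2$ and $\ell_\infty$ distances.

For general circuits, estimating the entropy and the distance from uniform are complete for non-interactive statistical zero knowledge~\cite{gsv}. Entropy estimation remains hard for cubic maps of fair bits~\cite{dgrv}, while for linear maps of fair bits it is a rank computation. Bounding $\Delta(G)$ is also known as code smoothing~\cite{ddrt}, and the complexity of its lattice analogue was studied in~\cite{cdlp}.

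The closest results that we know of are due to Brakerski et al.~\cite{blvw} and to Dao and Jain~\cite{dj}. The former reduce a decoding problem with very low noise to statistical zero knowledge. The latter build lossy linear maps on very sparse inputs from a code-based assumption. In both, the noise rate vanishes as the length grows. Here it is constant, and the assumption concerns worst-case lattices.

We use several known ideas. Comparing noise with shifted noise to decide a lattice problem is due to Goldreich and Goldwasser~\cite{gg}. Anonymous messages through XOR, and hidden sums through anonymous messages, go back to~\cite{chaum,ikos}. Our recursion follows the pattern of concatenated fault tolerance~\cite{abo}, combined with random routing~\cite{valiant} and second moments of path overlaps~\cite{bpp}. The passage from entropy to uniformity by repetition and hashing is that of~\cite{gsv}.

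\section{Preliminaries}

Entropies are in bits, $h$ is the binary entropy function, and $U_k$ is uniform on $\F_2^k$. Unless stated otherwise, $X$ has independent $\mathrm{Bern}(p)$ coordinates. This is the worst case among independent bits with biases $|\delta_i|\le\delta$. Indeed, such bits are obtained by adding to $X$ independent bits of biases $\delta_i/\delta$, which cannot move $GX$ further from uniform.

An instance of $\SVP_\gamma$ is a nonsingular matrix $B\in\Z^{r\times r}$ and a rational $d>0$. The task is to decide whether $\lambda_1\le d$ or $\lambda_1>\gamma d$, where $\lambda_1=\min_{a\in\Z^r\setminus\{0\}}\|Ba\|_2$ and $\gamma\ge1$. For bounded $r$ it is solvable in polynomial time. We call a problem \emph{lattice-hard} if $\SVP_{r^C}$ is solvable in randomized polynomial time with an oracle for it, where $C$ is the absolute constant of Theorem~\ref{thm:bit}.

A \emph{system} is a list of equations over $\Z$, each stating that a signed sum of variables is zero. One variable $z_*$ is distinguished. The \emph{size} is the number of variables plus the number of equations. A system is \emph{sparse} if every equation has at most three terms, in distinct variables, and every variable occurs at most three times. A \emph{witness} is a solution with entries in $\{0,\pm1\}$ and $z_*=1$.

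The \emph{overlap} of a random witness is the number of variables that are nonzero both in it and in an independent copy of it. A random integer assignment is \emph{$\epsilon$-faulty} if, for every set $S$ of equations, it violates all of $S$ with probability at most $\epsilon^{|S|}$.

We need one standard fact about hashing.

\begin{proposition}\label{prop:hash}
Let $Z$ be a random binary vector and $\iota(z)=-\log_2\Prob{Z=z}$. For a matrix $L$ with $k$ rows, put $\Delta_L=\|\mathbf{P}_{LZ}-\mathbf{P}_{U_k}\|_{TV}$. For every real $t$,
\begin{align}
\E\,\Delta_L&\le\Prob{\iota(Z)<t}+2^{(k-t)/2},\label{eq:hash1}\\
1-\Delta_L&\le\Prob{\iota(Z)>t}+2^{t-k},\label{eq:hash2}
\end{align}
where $L$ is uniform in~\eqref{eq:hash1} and arbitrary in~\eqref{eq:hash2}.
\end{proposition}

\begin{proof}
Let $\alpha=\Prob{\iota(Z)\ge t}$, which we may assume positive. Conditioned on this event, each value of $Z$ has probability at most $2^{-t}/\alpha$. The leftover hash lemma~\cite{hill} gives $\E\,\Delta_L\le 1-\alpha+\alpha\sqrt{2^{k-t}/\alpha}$, hence~\eqref{eq:hash1}. For~\eqref{eq:hash2}, test membership in the image of $\{z:\iota(z)\le t\}$, which has at most $2^t$ elements.
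\end{proof}

\section{Main Results}

\subsection{From Lattices to Sparse Integer Equations}

Two operations will make a system sparse.

A \emph{chain} replaces a variable by one copy for each occurrence, and adds equations stating that consecutive copies are equal. Each copy occurs at most three times. The first copy represents the variable.

A \emph{switch} of order $K$, a power of two with $K\ge2$, replaces an equation $t_1+\dots+t_K=0$, where each $t_i$ is a signed variable or is absent. Take $K$ complete binary trees with $K$ leaves each, and label the leaves of tree $i$ by $(i,1),\dots,(i,K)$. Join $(i,j)$ to $(j,i)$ for $i\ne j$. Orient the edges arbitrarily and give each a new variable, viewed as a flow. At every node impose flow conservation, counting $t_i$ as an inflow at the root of tree $i$.

A switch has at most $2K^2$ equations, each with at most three terms, and their sum is the original equation. Conversely, a $\{0,\pm1\}$-solution of the original equation extends to a $\{0,\pm1\}$-solution of the switch. To see this, pair each term $t_i=1$ with its own term $t_j=-1$, and send one unit from root $i$ through $(i,j)$ and $(j,i)$ to root $j$. Each tree meets at most one of these paths.

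\begin{theorem}\label{thm:sparse}
There is a randomized polynomial-time map from instances $(B,d)$ of rank $r\ge2$ to sparse systems of size $r^{O(1)}$ with the following properties.
\begin{enumerate}
\item If $\lambda_1\le d$, the system has a witness with probability at least $1/2$.
\item If $\lambda_1>\gamma d$ with $\gamma\ge1$, then $z_*$ is even in every integer solution with $\|z\|_\infty\le\gamma/(8\sqrt r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first shorten the entries of $B$. Scale so that $d=1$, and compute an LLL-reduced basis $b_1,\dots,b_r$~\cite{lll}. Its Gram--Schmidt vectors satisfy $\|b_{i+1}^*\|_2^2\ge\|b_i^*\|_2^2/2$, and its Gram--Schmidt coefficients are at most $1/2$ in absolute value. A lattice vector whose last nonzero coefficient has index $i$ has length at least $\|b_i^*\|_2$.

If $\|b_1\|_2\le1$, output the variable $z_*$ with no equations. If all $\|b_i^*\|_2>1$, output the equation $z_*=0$. Otherwise let $s$ be the last index with $\|b_s^*\|_2\le1$, and put $B_s=(b_1,\dots,b_s)$. Every lattice vector of length at most $1$ lies in $B_s\Z^s$. For $i\le s$ we have $2^{-r}\le\|b_i^*\|_2\le2^{r/2}$, and hence $\|b_i\|_2\le2^r$.

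The coefficients of $B_sa$ in the basis $(b_i^*)$ are at most $2^r\|B_sa\|_2$ in absolute value, so back substitution gives $\|a\|_1\le4^r\|B_sa\|_2$. Let $Q=2^{4r}$, and round the entries of $QB_s$ to the nearest integers to obtain $\tilde B$. These entries have $O(r)$ bits. Since $\|\tilde Ba-QB_sa\|_\infty\le\|a\|_1/2$, we have
\begin{equation}\label{eq:round}
\frac{Q}{2\sqrt r}\|B_sa\|_2\le\|\tilde Ba\|_\infty\le2Q\|B_sa\|_2 .
\end{equation}

Choose $I\subseteq[s]$ uniformly and consider the equations
\begin{equation}\label{eq:lattice}
\tilde Ba-y=0,\qquad \sum_{j\in I}a_j-2w-z_*=0 .
\end{equation}
Write each of $a_j$, $y_i$ and $w$ as $\sum_{l=0}^{4r+1}2^lx_l$, with its own digit variables $x_l$. Digits in $\{0,\pm1\}$ represent every integer of absolute value below $4Q$.

Suppose $\lambda_1\le1$. The coefficient vector $a$ of a shortest vector has an odd entry, so $\sum_{j\in I}a_j$ is odd with probability $1/2$. In that case~\eqref{eq:lattice} has a witness, because $\|a\|_1\le4^r$ and $\|\tilde Ba\|_\infty\le2Q$.

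Suppose $\lambda_1>\gamma$, and take a solution with digits at most $\gamma/(8\sqrt r)$ in absolute value. Then $\|\tilde Ba\|_\infty=\|y\|_\infty\le\gamma Q/(2\sqrt r)$. By~\eqref{eq:round} we get $a=0$, so $z_*=-2w$ is even.

It remains to make~\eqref{eq:lattice} sparse. Expand its coefficients in binary. Each equation becomes $\sum_{l=0}^{t}2^l\Sigma_l=0$, where $t=O(r)$ and the $\Sigma_l$ are signed sums with $g=O(r^3)$ terms in total. Replace it by
\begin{equation}\label{eq:carry}
\Sigma_l+c_l-c_{l+1}-c_{l+1}=0,\qquad 0\le l\le t,
\end{equation}
where $c_0=c_{t+1}=0$ and every other $c_l$ is a sum of $g$ new variables. Multiplying~\eqref{eq:carry} by $2^l$ and summing recovers the equation. Conversely, for a witness,
\[
c_l=\sum_{i<l}2^{i-l}\Sigma_i=-\sum_{i\ge l}2^{i-l}\Sigma_i
\]
is an integer with $|c_l|\le g$, so the witness extends. Finally, replace all equations by switches and then all variables by chains. Witnesses extend at every step, and solutions restrict to solutions.
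\end{proof}

\subsection{Fault Tolerance - A Threshold for Integer Equations}

The next result is the core of the paper. It spreads a witness out until its overlap is bounded, and it makes the system tolerate a constant rate of faults. None of the constants depends on the size of the system.

\begin{theorem}\label{thm:threshold}
A sparse system $\cS$ of size $m$ can be transformed in polynomial time into a sparse system $\cS^+$, with all signs positive, that has the following properties.
\begin{enumerate}
\item If $\cS$ has a witness, then $\cS^+$ has a random witness whose overlap $O$ satisfies
\begin{equation}\label{eq:overlap}
\E\,e^{\theta O}\le e^{468\theta}\qquad\text{for }0\le\theta\le1/232 .
\end{equation}
\item Every integer assignment $z^+$ of $\cS^+$ can be decoded to an integer assignment $z$ of $\cS$ with $\|z\|_\infty\le(2m)^{16}\|z^+\|_\infty$. If $z^+$ is $2^{-98}$-faulty, then with probability at least $1-10^{-4}$ the assignment $z$ solves $\cS$ and $z_*=z^+_*$.
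\end{enumerate}
\end{theorem}

\begin{proof}
We describe one round, which turns a sparse system $\cS$ into $\cS'$ and then into $\cS''$.

\textit{Replication.} Take $12$ replicas of $\cS$, with variables $z_{v,a}$ for $a\in[12]$. Add the comparisons $z_{v,a}-z_{v,b}=0$ for all $v$ and all $a<b$. Each $z_{v,a}$ now occurs at most $14$ times; replace it by a chain. This gives a sparse system $\cS'$, in which we distinguish the first copy of $z_{*,1}$. Each old variable $v$ has at most $168$ copies. The set $D(v)$ of its comparison and chain equations has at most $66+12\cdot13=222$ elements.

\textit{Widening.} Replace each variable of $\cS'$ by a sum of $2^{16}$ new variables, called its lanes. The distinguished variable is an exception and keeps a single lane. Replace each equation by a switch of order $2^{18}$. This gives a sparse system $\cS''$, larger than $\cS$ by at most a constant factor.

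\textit{Effect on overlaps.} Given a random witness of $\cS$ with overlap $O$, assign to every copy the value of its original. This is a witness of $\cS'$ with overlap $O'\le168\,O$. Next, put the value of each nonzero variable on one of its lanes, chosen uniformly and independently, and route the switches as described above. This is a witness of $\cS''$; let $O''$ be its overlap.

Compare two independent witnesses. If an edge carries flow in both, it lies in or is attached to a tree used by both, so the lane feeding that tree is nonzero in both. A lane feeds at most three trees, and a witness uses at most $19$ edges in or attached to each tree. Hence $O''$ is at most $1+3\cdot19=58$ times the number of common lanes. Given $O'$, that number is distributed as $1+\mathrm{Bin}(O'-1,2^{-16})$.

For $\theta\le1/58$ we have $e^{58\theta}-1\le116\,\theta$. Since $116\cdot168<2^{15}$, it follows that
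\begin{align}
\E\,e^{\theta O''}&\le e^{58\theta}\,\E\exp(116\,\theta\,2^{-16}O')\nonumber\\
&\le e^{58\theta}\,\E\,e^{\theta O/2}.\label{eq:halve}
\end{align}

\textit{Effect on faults.} Let $z''$ be an $\epsilon$-faulty assignment of $\cS''$. Sum the lanes of each variable to obtain an assignment $z'$ of $\cS'$. If $z'$ violates an equation, then $z''$ violates one of the at most $2^{37}$ equations of its switch. Different switches share no equations, so $z'$ is $2^{37}\epsilon$-faulty by a union bound.

Call $a\in[12]$ \emph{clean} for $v$ if no violated equation of $D(v)$ contains a copy of $z_{v,a}$. All copies of $v$ with clean indices have the same value under $z'$. Let $z_v$ be this value, or $0$ if no index is clean. Then $\|z\|_\infty\le2^{16}\|z''\|_\infty$. Also $z_*=z''_*$ unless an equation of $D(*)$ is violated, so
\begin{equation}\label{eq:star}
\Prob{z_*\ne z''_*}\le222\cdot2^{37}\epsilon\le2^{45}\epsilon .
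\end{equation}

For an equation $f$ of $\cS$, let $D(f)$ consist of its $12$ replicas and the sets $D(v)$ of its variables, so that $|D(f)|\le678$. Each equation of $D(f)$ involves at most two indices. If at most five of them are violated, some index is clean for all variables of $f$ and has its replica of $f$ satisfied. In that case $z$ satisfies $f$.

Each equation of $\cS'$ belongs to at most three sets $D(f)$. So if $z$ violates all equations of a set $S$, then $z'$ violates at least $6|S|/3=2|S|$ equations of $\bigcup_{f\in S}D(f)$. This has probability at most
\begin{equation}\label{eq:square}
\binom{678|S|}{2|S|}(2^{37}\epsilon)^{2|S|}\le(2^{94}\epsilon^2)^{|S|},
\end{equation}
where we used $339e<2^{10}$. Thus $z$ is $2^{94}\epsilon^2$-faulty.

\textit{Iteration.} Apply $J=\lceil\log_2m\rceil$ rounds, which keeps the size polynomial in $m$. Then replace every negative term $-z_v$ by a new variable $\bar z$, and add the equation $z_v+\bar z=0$. The result is $\cS^+$, and it is sparse. This last step multiplies overlaps by at most $4$. Discarding its new variables turns an $\epsilon$-faulty assignment into a $4\epsilon$-faulty one.

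A fixed witness of $\cS$ has overlap at most $m$. By~\eqref{eq:halve}, after $J$ rounds the logarithm of the exponential moment is at most $116\,\theta+2^{-J}m\theta\le117\,\theta$ for $\theta\le1/58$. Replacing $\theta$ by $4\theta$ gives~\eqref{eq:overlap}.

Now let $z^+$ be $2^{-98}$-faulty, and decode the rounds in reverse order. By~\eqref{eq:square}, after $i$ rounds the assignment is $\epsilon_i$-faulty with $\epsilon_i=2^{-94-2^{i+1}}$. By~\eqref{eq:star}, the final assignment violates an equation or has a changed distinguished value with probability at most
\[
m\epsilon_J+2^{45}\sum_{i\ge0}\epsilon_i\le2^{-94}+2^{-50}<10^{-4}.
\]
The norm grows by a factor of at most $2^{16J}\le(2m)^{16}$.
\end{proof}

\subsection{Randomness Condensing - Hardness of the Output Entropy}

We now realize integer equations with XOR gates. Put $c_0=2^{-721}$ and $p_0=c_0^6$. We show that it is hard to tell whether one more output bit is fresh or is determined by the others. This holds simultaneously over a whole interval of input biases.

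\begin{theorem}\label{thm:bit}
There is an absolute constant $C$ such that, for every fixed $p\in(0,p_0]$, a randomized polynomial-time algorithm maps instances $(B,d)$ of sufficiently large rank $r$ to a binary matrix $M$ and a row $u$ with the following properties. The matrix $\binom{M}{u}$ has column weights at most $4$ and row weights bounded in terms of $p$. Let $X$ have independent $\mathrm{Bern}(p')$ coordinates, where $p\le p'\le c_0p^{5/6}$.
\begin{enumerate}
\item If $\lambda_1\le d$, then $H(uX\mid MX)\ge0.99$ with probability at least $1/2$ over the choice of $(M,u)$.
\item If $\lambda_1>r^Cd$, then $H(uX\mid MX)\le0.01$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cS$, of size $m$, be given by Theorem~\ref{thm:sparse}, and let $\cS^+$ be given by Theorem~\ref{thm:threshold}. Write $\cS^+$ as $Az=0$, where $A$ is a $0/1$ matrix acting over $\Z$, and let $V$ be its set of variables. Put $T=\lceil(10^7/p)^{1/3}\rceil$.

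The columns of $M$ are indexed by $(v,\tau)\in V\times[T]^3$. Its rows are indexed by pairs $(f,t)$, where $f$ is an equation and $t\in[T]$. For each $i$ such that $v$ has an $i$-th equation $f$, column $(v,\tau)$ has a one in row $(f,\tau_i)$. All other entries are zero. The row $u$ indicates the columns with $v=*$. The bounds on the weights are immediate. Write $Y=MX$ and $b=uX$.

\textit{Balls and bins.} Let $\nu=-\frac12\ln(1-2p')$, so that $p'\le\nu\le2p'$. A Poisson variable of mean $\nu$ is odd with probability $p'$. We may therefore write $X_{v,\tau}=\xi_{v,\tau}\bmod2$, with independent Poisson variables $\xi_{v,\tau}$ of mean $\nu$. The totals $N_v=\sum_\tau\xi_{v,\tau}$ are independent and Poisson with mean
\begin{equation}\label{eq:mu}
\mu=\nu T^3\in[\,10^7,\;2^{28}p'/p\,].
\end{equation}

View $\xi_{v,\tau}$ as a number of arrivals at $v$ with label $\tau$. Each arrival throws a ball into bin $\tau_i$ of the $i$-th equation of $v$. Given $N$, all coordinates of all labels are independent and uniform. So equation $f$ receives $(AN)_f$ balls, all balls land independently and uniformly, and $Y_{f,t}$ is the parity of bin $t$ of $f$. In particular, the law of $Y$ given $N$ depends only on $AN$. Since $b=N_*\bmod2$, we get
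\begin{equation}\label{eq:dpi}
H(b\mid Y)\ge H(b\mid AN).
\end{equation}

\textit{A short vector hides the bit.} Suppose $\cS$ has a witness, and let $z$ be the random witness of $\cS^+$, independent of $N$. Let $\zeta_+$ and $\zeta_-$ be the indicator vectors of its positive and negative entries.

For a fixed $S\subseteq V$, the law of $N+1_S$ has density $\prod_{v\in S}(N_v/\mu)$ with respect to the law of $N$. The expected product of the densities for $S$ and $S'$ is $(1+1/\mu)^{|S\cap S'|}$. By~\eqref{eq:overlap} and~\eqref{eq:mu}, for either sign,
\[
\chi^2(\mathbf{P}_{N+\zeta_\pm}\,\|\,\mathbf{P}_N)\le\E\,e^{O/\mu}-1\le10^{-4}.
\]
Hence each of $N+\zeta_+$ and $N+\zeta_-$ is within total variation distance $0.005$ of $N$.

Let $\Phi(N)=(AN,N_*\bmod2)$. Since $A\zeta_+=A\zeta_-$ and $z_*=1$, the values $\Phi(N+\zeta_+)$ and $\Phi(N+\zeta_-)$ differ exactly in the last bit. By the triangle inequality, the distance between the laws of $(AN,b)$ and $(AN,b\oplus1)$ is at most $0.01$. This distance equals $\E|1-2\pi|$, where $\pi=\Prob{b=1\mid AN}$. Now $h(\pi)\ge1-|1-2\pi|$ and~\eqref{eq:dpi} give $H(b\mid Y)\ge0.99$.

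\textit{Without short vectors the bit is determined.} Suppose $\lambda_1>r^Cd$. Let $F$ be the set of equations in which two balls share a bin. For $f\notin F$, the vector $Y$ reveals $(AN)_f$ as the number of odd bins of $f$.

An equation receives a Poisson number of balls with mean at most $3\mu$. Counting pairs of balls and using~\eqref{eq:mu}, we obtain
\[
\Prob{f\in F}\le\frac{9\mu^2}{2T}\le2^{56}(p')^2p^{-5/3}\le2^{-1386}=:\kappa .
\]
These events are independent for equations with pairwise disjoint variables, and each equation shares a variable with at most six others. Thus $\Prob{S\subseteq F}\le\kappa^{|S|/7}$ for every set $S$ of equations.

Let $\tilde\xi$ be a second sample from the law of $\xi$ given $Y$, conditionally independent of $\xi$. Define $\tilde N$, $\tilde F$ and $\tilde b$ from it. The assignment $z^+=N-\tilde N$ satisfies every equation outside $F\cup\tilde F$. Since $\tilde F$ has the same law as $F$, the Cauchy--Schwarz inequality gives
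\begin{align*}
\Prob{S\subseteq F\cup\tilde F}
&\le\sum_{S'\subseteq S}\sqrt{\Prob{S'\subseteq F}\,\Prob{S\setminus S'\subseteq\tilde F}}\\
&\le(2\kappa^{1/14})^{|S|}=2^{-98|S|}.
\end{align*}
So $z^+$ is $2^{-98}$-faulty. By Markov's inequality applied to $\sum_vN_v$ and $\sum_v\tilde N_v$, we have $\|z^+\|_\infty\le10^4\mu|V|$ except with probability $2\cdot10^{-4}$.

By Theorem~\ref{thm:threshold}, except with probability $3\cdot10^{-4}$, the system $\cS$ has an integer solution $z$ with
\[
z_*=N_*-\tilde N_*,\qquad \|z\|_\infty\le10^4\mu|V|(2m)^{16}.
\]
Both $m$ and $|V|$ are bounded by absolute powers of $r$, and $\mu$ is bounded in terms of $p$. The last bound is therefore at most $r^C/(8\sqrt r)$ for an absolute constant $C$ and all large $r$. Theorem~\ref{thm:sparse} then shows that $z_*$ is even. Hence $\Prob{b\ne\tilde b}\le3\cdot10^{-4}$. As $\tilde b$ is sampled from $Y$ alone, Fano's inequality yields $H(b\mid Y)\le h(3\cdot10^{-4})<0.01$.
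\end{proof}

From now on, fix a rational $p\in(0,p_0]$ and a constant $\eta\in(0,1)$. For a matrix with $n_0$ columns, put $c=\lceil4/\eta\rceil$, $R=n_0^c$ and $n=Rn_0$. Then
\begin{equation}\label{eq:pad}
n^{1-\eta}\le R/n_0^3 .
\end{equation}
By appending zero columns we may assume that $n_0$ is large.

\begin{corollary}\label{cor:entropy}
For fixed rational $p\in(0,p_0]$, estimating $H(GX)$ within $n^{1-\eta}$, given a matrix $G$ with $n$ columns, is lattice-hard. This holds even if the row and column weights of $G$ are bounded in terms of $p$.
\end{corollary}

\begin{proof}
Entropy is additive over the $R$ diagonal blocks of $I_R\otimes M$. By~\eqref{eq:pad}, one query therefore gives $H(MX)$ within $0.1$. A second query does the same for $\binom Mu$. The difference gives $H(uX\mid MX)$ within $0.2$, which separates the two cases of Theorem~\ref{thm:bit}. Independent repetitions reduce the error probability.
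\end{proof}

\subsection{Randomness Extraction - Hardness Under $\ell_1$ Norm}

We can now prove the main result.

\begin{theorem}\label{thm:tv}
For fixed rational $p\in(0,p_0]$ and fixed $\eta\in(0,1)$, it is lattice-hard to decide whether a given full-rank matrix $G\in\F_2^{k\times n}$ satisfies
\[
\Delta(G)\le2^{-n^{1-\eta}}\quad\text{or}\quad\Delta(G)\ge1-2^{-n^{1-\eta}} .
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:entropy}, it suffices to estimate $H_0=H(MX)$ within $0.1$ for a given $M$ with $n_0$ columns. Let $Z$ consist of $R$ independent copies of $MX$. Then $\iota(Z)$ is a sum of $R$ independent terms with mean $H_0$ and values in $[0,n_0\log_2(1/p)]$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Prob{|\iota(Z)-RH_0|>R/100}+2^{-R/200}\le\beta
\end{equation}
for some $\beta=\exp(-\Omega(R/n_0^2))$. By~\eqref{eq:pad}, $\sqrt\beta\le2^{-n^{1-\eta}}$ for large $n_0$.

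For each $1\le k\le n$, choose a uniform matrix $L_k$ with $k$ rows and put $G_k=L_k(I_R\otimes M)$. Apply Proposition~\ref{prop:hash} with $t=R(H_0\mp0.01)$. It gives
\begin{align*}
\E\,\Delta(G_k)&\le\beta&&\text{if }k\le R(H_0-0.02),\\
\Delta(G_k)&\ge1-\beta&&\text{if }k\ge R(H_0+0.02).
\end{align*}
By Markov's inequality, with probability at least $1-n\sqrt\beta$ every $G_k$ in the first range has $\Delta(G_k)\le\sqrt\beta$.

Query the oracle on all $G_k$ of rank $k$. The others have $\Delta(G_k)\ge1/2$, and we declare them insecure without a query. Let $k^*$ be the largest $k$ declared secure, or $0$ if there is none. Whatever the oracle answers between the two ranges, we have $|k^*/R-H_0|\le0.02+1/R$.
\end{proof}

Hard instances can also be sampled. We use the following form of the decisional LWE assumption~\cite{regev}. Let $r=4\ell+1$, and let $q$ be a prime with $r^{4C+8}\le q\le r^{O(1)}$. Let $A\in\Z_q^{4\ell\times\ell}$ and $s\in\Z_q^\ell$ be uniform. The assumption is that, for some efficiently samplable error $e$ with $\|e\|_\infty\le\ell$, polynomial-size circuits cannot distinguish $(A,As+e)$ from uniform with non-negligible advantage.

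\begin{corollary}\label{cor:lwe}
Fix a rational $p\in(0,p_0]$ and assume LWE as above. There are two computationally indistinguishable distributions of matrices $G$, both samplable by polynomial-size circuits, such that with probability $1-o(1)$ the first gives $\Delta(G)\le2^{-n^{1-\eta}}$ and the second gives $\Delta(G)\ge1-2^{-n^{1-\eta}}$.
\end{corollary}

\begin{proof}
Given $(A,y)$, take $d=r^2$ and the lattice of all $(x,t)\in\Z^{4\ell}\times\Z$ with $x\equiv As'+ty\pmod q$ for some $s'$. If $y=As+e$, it contains $(e,1)$, so $\lambda_1\le d$. If $y$ is uniform, then $As'+ty$ is uniform for each $(s',t)\not\equiv0$. A union bound gives $\lambda_1>q^{1/4}\ge r^Cd$, except with probability $q^{\ell+1}(3q^{-3/4})^{4\ell}=o(1)$.

Apply Theorem~\ref{thm:bit}, padding its output to fixed dimensions. The mean of $H(uX\mid MX)$ is at least $0.49$ in the first case and at most $0.01+o(1)$ in the second. So for one of the matrices $M$ and $\binom Mu$, the mean output entropies $H_1$ and $H_2$ in the two cases differ by at least $0.2$.

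Form a block-diagonal matrix from $R$ independent samples of that matrix. Multiply it on the left by a uniform matrix with $k=\lfloor R(H_1+H_2)/2\rfloor$ rows. The choice of matrix and the value of $k$ are hard-wired into the samplers. The two resulting distributions are indistinguishable by a hybrid argument.

Over the joint choice of blocks and inputs, \eqref{eq:hoeff} holds with $H_1$ or $H_2$ in place of $H_0$. Averaging Proposition~\ref{prop:hash} over the blocks gives $\E\,\Delta(G)\le\beta$ in the case of larger entropy, and $\E[1-\Delta(G)]\le\beta$ in the other. Markov's inequality completes the proof.
\end{proof}

\subsection{Channel Coding - Hardness of the Block Error Probability}

The same barrier applies to evaluating an error-correcting code, even when the decoder may use unlimited time.

\begin{theorem}\label{thm:bsc}
For fixed rational $p\in(0,p_0]$ and fixed $\eta\in(0,1)$, it is lattice-hard to decide whether the maximum-likelihood block error probability on $\mathrm{BSC}(p)$ of a given binary linear code of length $n$ is at most $2^{-n^{1-\eta}}$ or at least $1-2^{-n^{1-\eta}}$.
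\end{theorem}

\begin{proof}
With a uniform message, this error probability equals the least probability of error in recovering the noise from its syndrome. Given $M$ with $n_0$ columns, let
\[
H'=H(X\mid MX)=n_0h(p)-H(MX).
\]
It suffices to estimate $H'$ within $0.05$. Let $\bar X$ consist of $R$ independent copies of $X$, and put $\bar M=I_R\otimes M$. Call $x$ typical if $-\log_2\Prob{\bar X=x\mid\bar M\bar X=\bar Mx}$ is within $R/100$ of $RH'$. As in~\eqref{eq:hoeff}, the probability that $\bar X$ is atypical, plus $2^{-R/100}$, is at most $\beta$.

Consider the code whose parity checks are the rows of $\bar M$ and $k$ further uniform rows. Each value of $\bar M\bar X$ is shared by at most $2^{R(H'+0.01)}$ typical words. If $k\ge R(H'+0.02)$, looking for a unique typical word with the observed syndrome therefore fails with mean probability at most $\beta$.

If $k\le R(H'-0.02)$, any decoder outputs at most $2^k$ words for each value of $\bar M\bar X$. Each typical word has conditional probability at most $2^{-R(H'-0.01)}$, so the decoder succeeds with probability at most $\beta$.

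Query the oracle for all $0\le k\le2n$. As in Theorem~\ref{thm:tv}, with high probability the least $k$ declared reliable satisfies $|k/R-H'|\le0.02+1/R$.
\end{proof}

\subsection{Optimality Discussion}

Theorem~\ref{thm:tv} is unlikely to extend to NP-hardness. Once the coins are approximated by fair bits, its problem is a special case of testing the distance of a circuit's output from uniform, so it lies in statistical zero knowledge~\cite{gsv}. Every language with a randomized polynomial-time oracle reduction to that class lies in $\mathrm{AM}\cap\mathrm{coAM}$~\cite{mx}. NP-hardness would thus collapse the polynomial hierarchy~\cite{bhz}. So, for $p\le p_0$, evaluating a corrector has intermediate complexity, provided that $\SVP_{r^C}$ is hard and the hierarchy does not collapse.

The theorem also limits any efficient refinement of the bounds in~\cite{ssg}. Fix a rational $p\le p_0$, and take any valid upper bound on $\Delta(G)$ that is computable in polynomial time. Unless $\SVP_{r^C}$ is solvable in randomized polynomial time, this bound exceeds $1/2$ on infinitely many correctors whose true distance is at most $2^{-n^{1-\eta}}$.

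The type of noise matters. On the erasure channel, the block error probability of any linear code can be estimated to any constant additive accuracy by sampling erasure patterns and computing ranks. Theorem~\ref{thm:bsc} shows that this has no analogue for $\mathrm{BSC}(p)$ with $p\le p_0$, under the same lattice assumption.

\section{Conclusion}

We showed that, for coins of a fixed and sufficiently large bias, telling a secure linear corrector from a broken one is at least as hard as approximating a worst-case lattice problem within a polynomial factor. The same holds for estimating the output entropy and for testing a linear code on the corresponding binary symmetric channel.

Two questions remain open. The first is whether hardness persists at small bias. We did not optimize $p_0$, but our counting gadget needs collisions to be rare, so nearly fair coins seem to require a different idea. The second is whether the problem is complete for non-interactive statistical zero knowledge, which our reduction does not show.

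\end{document}
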